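\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\VV}{\mathsf{V}}
\newcommand{\II}{\mathsf{I}}
\newcommand{\dto}{\stackrel{d}{\to}}
\newcommand{\pto}{\stackrel{\PP}{\to}}

\title{Root-$n$ and efficient likelihood inference for\\ integer-valued trawl processes with arbitrary memory}
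\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper removes the short memory assumption from likelihood-based inference for integer-valued trawl processes. Bennedsen, Lunde, Shephard and Veraart proved asymptotic normality of a pairwise likelihood estimator under short memory, and conjectured a slower rate and a stable limit under long memory. We apply composite likelihood to the increments of the process and obtain asymptotic normality at rate $\sqrt n$ with no assumption on the rate at which the autocorrelations decay. In the same generality, and for jumps of both signs, we prove that the model is locally asymptotically normal. The resulting efficiency bound is attained by the exact maximum likelihood estimator, and by the composite likelihood of blocks of increments whenever the block length tends to infinity, however slowly. The standard errors we propose are valid without knowledge of the memory regime.
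\end{abstract}

\section{Introduction}

In this paper, we show that long memory obstructs neither root-$n$ nor efficient estimation of integer-valued trawl (IVT) processes. These stationary, infinitely divisible processes are due to Barndorff-Nielsen et al.\ (2014). Their full likelihood is hard to evaluate (Shephard and Yang, 2016), which led Bennedsen, Lunde, Shephard and Veraart (2023), henceforth BLSV, to maximize a composite likelihood built from the pairs $(X_t,X_{t+k})$. The main result of BLSV, their Theorem 3.3, states that this estimator is asymptotically normal at rate $\sqrt n$ if the autocorrelation function satisfies $n\rho(n)\to0$. When $\rho(h)$ decays like $h^{-H}$ with $0<H<1$, they conjecture the rate $n^{H/(1+H)}$ and a stable limit. Limits of this kind are known for partial sums of trawl processes (Doukhan et al., 2019) and for bounded functions of the related infinite source Poisson process (Roueff et al., 2012).

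Other parametric methods have similar restrictions. The central limit theorem for moment estimators in the supplement of BLSV excludes long memory, as does the recent Gaussian quasi-likelihood theory of Norlyk (2026). For the Whittle estimator under long memory, Doukhan et al.\ (2020) prove consistency. Closest in spirit to our work are Sauri and Veraart (2022). Their nonparametric estimator of the trawl function has a Gaussian limit under long memory, which they explain by its use of increments. They assume polynomial decay and a sampling interval that tends to zero. At a fixed sampling interval, we know of no earlier root-$n$ limit theorem for the parameters of a long memory IVT process, and of no efficiency theory for non-Markovian IVT processes, even with short memory.

We make three contributions. First, we replace the pair $(X_t,X_{t+k})$ by the difference $X_{t+k}-X_t$, or by a block of consecutive increments, and prove the conclusion of the BLSV theorem with no memory condition (Theorem \ref{th:CLT}). Every $H>0$ is covered, and so is logarithmic decay of $\rho$. Second, we prove local asymptotic normality and show that the increments asymptotically carry all the information in the sample (Theorem \ref{th:LAN}). Third, we show that the efficiency bound is attained by blocks of any diverging length and by the exact likelihood (Theorem \ref{th:eff}). These estimators are therefore also at least as precise as that of BLSV in the range where the BLSV theorem applies.

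Several ingredients come from other areas. Composite likelihoods of differences were used in geostatistics by Curriero and Lele (1999), and block likelihoods for hidden Markov models by Ryd\'en (1994). Deducing local asymptotic normality from a larger experiment goes back to Le Cam and Yang (1988), and to Bickel and Ritov (1996) for finite hidden Markov models. In place of mixing rates we use an inequality of Finner (1992), and we localize the estimators in the manner of Ibragimov and Has'minskii (1981). The main step towards efficiency exchanges pieces of two conditionally independent copies of the hidden process, a device used by Petersen et al.\ (2003) in symbolic dynamics. We find the exchange times by a local modification argument in the style of Burton and Keane (1989).

Section \ref{sec:setup} recalls the model. Section \ref{sec:est} presents the estimators and the results, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

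\section{Integer-valued trawl processes}\label{sec:setup}

Let $N$ be a Poisson random measure on $\Z\times[0,1]\times\R$ with intensity $\eta\otimes Leb\otimes Leb$, and let $L(B)=\sum_y yN(\{y\}\times B)$ be the associated L\'evy basis. A trawl function $d$ defines the sets $A_t=\{(x,s):s\le t,\ 0\le x<d(s-t)\}$. We fix a sampling interval $\Delta>0$ and write
\[
X_t=L(A_{t\Delta}),\qquad D_t=X_t-X_{t-1},\qquad t\in\Z.
\]
The autocorrelation of the continuous-time process is $\rho(h)=\int_h^\infty d(-s)\,ds/Leb(A_0)$. We keep the standing conditions of BLSV.

\begin{assumption}\label{ass:model}
The measure $\eta\ne0$ is concentrated on $\Z\setminus\{0\}$ and $\sum_y y^2\eta(y)<\infty$. The function $d:(-\infty,0]\to[0,1]$ is continuous and non-decreasing, and $0<Leb(A_0)<\infty$.
\end{assumption}

\begin{example}[L\'evy seeds]\label{ex:seed}
The Poisson seed has mass $\eta(1)=\nu$ and no other mass. The Negative Binomial seed has $\eta(y)=\nu\kappa^y/y$ for $y\ge1$. Here $\nu>0$ and $0<\kappa<1$.
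\end{example}

\begin{example}[Trawl functions]\label{ex:trawl}
The Exponential, Inverse Gaussian and Gamma trawls of BLSV have $d(-h)$ equal to
\[
e^{-\lambda h},\qquad (1+2h/\gamma^2)^{-1/2}e^{\delta\gamma(1-\sqrt{1+2h/\gamma^2})},\qquad (1+h/\alpha)^{-H-1},
\]
with positive parameters. The last has long memory when $H\le1$. We add the logarithmic trawl $d(-h)=(1+h)^{-1}(1+\log(1+h))^{-H-1}$, $H>0$, for which $\rho(h)=(1+\log(1+h))^{-H}$.
\end{example}

\subsection{Representation by particles}

Put $a(k)=Leb(A_0\cap A_{k\Delta})=\int_{k\Delta}^\infty d(-s)\,ds$. Since $d$ is monotone, the integers $t$ for which a given point lies in $A_{t\Delta}$ form an interval. By inclusion and exclusion, the points for which this interval is $\{s,\dots,s+\ell-1\}$ have area
\[
b(\ell)=a(\ell-1)-2a(\ell)+a(\ell+1),\qquad \ell\ge1.
\]
We call such an atom of $N$, of size $y$, a \emph{particle} of type $z=(\ell,y)$. It is \emph{born} at $s$, \emph{dies} at $s+\ell$, and is \emph{alive} at the times $s\le t<s+\ell$. The numbers $N_{s,z}$ of such particles are independent Poisson variables with means $\mu(z)=b(\ell)\eta(y)$, and
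\begin{equation}\label{eq:particles}
X_t=\sum_z\sum_{t-\ell<s\le t}yN_{s,z},\qquad D_t=\sum_z y\,(N_{t,z}-N_{t-\ell,z}).
\end{equation}
Because $\sum_\ell\ell b(\ell)=Leb(A_0)$, the number of particles alive at a given time is Poisson with finite mean. A long-lived particle shifts many of the $X_t$, which is the source of long memory. However long it lives, it changes only two of the $D_t$.

\section{Estimation of integer-valued trawl processes}\label{sec:est}

Let $\eta$ and $d$ depend on $\theta\in\Theta\subset\R^p$, and suppose that $X_0,\dots,X_n$ are observed under $\theta_0$. Probabilities and expectations without a subscript refer to $\theta_0$.

\subsection{Estimation by composite likelihoods of increments}

Let $g_k(\cdot;\theta)$ be the probability mass function (PMF) of $X_k-X_0$. For $K\ge1$, the \emph{pairwise} criterion is
\[
l_P(\theta)=\sum_{t=0}^{n-K}\sum_{k=1}^K\log g_k(X_{t+k}-X_t;\theta).
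\]
The variable $X_k-X_0$ is the difference of two independent copies of $L(A_{k\Delta}\setminus A_0)$, so $g_k$ is a one-dimensional convolution. For the Poisson seed it is the Skellam PMF with both parameters equal to $\nu(a(0)-a(k))$.

Let $f_m(\cdot;\theta)$ be the PMF of $(D_1,\dots,D_m)$. For $m\le n$, cut $\{1,\dots,n\}$ into $\lfloor n/m\rfloor$ consecutive blocks $B_j$ of length $m$, adding any remainder to the last block. The \emph{block} and \emph{full} criteria are
\[
l_B(\theta)=\sum_j\log f_{|B_j|}\big((D_t)_{t\in B_j};\theta\big),\qquad l_F(\theta)=\log f^X_n(X_0,\dots,X_n;\theta),
\]
where $f_n^X$ is the PMF of the whole sample. The function $f_m$ can be obtained by Fourier inversion. Indeed, with $\psi(x)=\sum_y(e^{ixy}-1)\eta(y)$ and $\bar b(k)=a(k)-a(k+1)$, its log-characteristic function at $x\in\R^m$ is
\[
\sum_{1\le s<t\le m}b(t-s)\psi(x_s-x_t)+\sum_{t=1}^m\big\{\bar b(m-t)\psi(x_t)+\bar b(t-1)\psi(-x_t)\big\}.
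\]
We write $l_n$ for whichever criterion is in use, and $\hat\theta$ for any of its maximizers over $\Theta$.

\subsection{Asymptotic theory}

We need the particle intensities to be smooth in the parameter.

\begin{assumption}\label{ass:smooth}
The set $\Theta$ is compact, $\theta_0$ is an interior point, and Assumption \ref{ass:model} holds on an open set $O\supset\Theta$. The set of types with $\mu_\theta(z)>0$ is the same for all $\theta\in O$. For these types, $\log\mu_\theta(z)$ is three times continuously differentiable, and
\[
\sum_{z=(\ell,y)}\ell\,\bar\mu(z)M(z)^k<\infty\qquad\text{for every }k\ge1,
\]
where $\bar\mu(z)=\sup_O\mu_\theta(z)$ and $M(z)=1+\sup_O\max_{1\le|\beta|\le3}|\partial^\beta\log\mu_\theta(z)|$.
\end{assumption}

\begin{remark}
This is a moment condition on the derivatives and imposes no decay rate on $\rho$. For instance, if only the L\'evy seed is unknown, it places no restriction on $d$, because $\sum_\ell\ell b(\ell)$ is always finite.
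\end{remark}

A family of continuously differentiable functions on $O$ is said to \emph{identify} $\theta_0$ if its gradients at $\theta_0$ span $\R^p$ and, for each $\theta\in\Theta\setminus\{\theta_0\}$, some member takes different values at $\theta$ and $\theta_0$. In that case there are $c>0$ and finitely many members $h_i$ such that
\begin{equation}\label{eq:ident}
\max_i|h_i(\theta)-h_i(\theta_0)|\ge c|\theta-\theta_0|\quad\text{on a neighbourhood of }\Theta.
\end{equation}
To see this, use $p$ members with independent gradients near $\theta_0$, and compactness elsewhere.

\begin{assumption}\label{ass:ident}
The functions $\theta\mapsto\mu_\theta(z)$ identify $\theta_0$.
\end{assumption}

By \eqref{eq:ident}, there is a smallest integer $m_0$ such that the functions $\mu_\theta(\ell,y)$ with $\ell<m_0$ identify $\theta_0$. We call $K$ \emph{admissible} if the functions
\begin{equation}\label{eq:K}
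(a(0)-a(k))\,(\eta(y)+\eta(-y)),\qquad 1\le k\le K,\quad y\ge1,
\end{equation}
identify $\theta_0$. These conditions hold in all six models studied by BLSV.

\begin{proposition}\label{prop:ex}
Combine any seed from Example \ref{ex:seed} with any trawl from Example \ref{ex:trawl}. Let $\Theta$ be a compact subset of the stated parameter range, with $\theta_0$ in its interior. Then Assumptions \ref{ass:smooth} and \ref{ass:ident} hold, $m_0\le4$, and every $K\ge3$ is admissible.
\end{proposition}

Our first theorem is the counterpart of Theorem 3.3 of BLSV without the memory condition. Inequalities between symmetric matrices refer to the positive semi-definite order.

\begin{theorem}\label{th:CLT}
Let Assumptions \ref{ass:smooth} and \ref{ass:ident} hold. Let $l_n=l_P$ with a fixed admissible $K$, or $l_n=l_B$ with a fixed $m\ge m_0$. Then the limits
\begin{equation}\label{eq:HV}
\HH=-\lim_{n\to\infty}n^{-1}\E[\nabla^2l_n(\theta_0)],\qquad \VV=\lim_{n\to\infty}n^{-1}\Var(\nabla l_n(\theta_0))
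\end{equation}
exist and are positive definite, and
\[
\sqrt n(\hat\theta-\theta_0)\dto N(0,\HH^{-1}\VV\HH^{-1}),\qquad n\to\infty.
\]
For the block criterion, $\VV\le2\HH$.
\end{theorem}

\begin{remark}
In the Poisson-Gamma model with $H<1$, the sample mean converges at rate $n^{H/(1+H)}$ (BLSV, Theorem 3.6). By Theorem \ref{th:CLT}, the plug-in estimator $\hat\nu\hat\alpha/\hat H$ of the same quantity converges at rate $\sqrt n$.
\end{remark}

\subsection{Asymptotic efficiency}

We now ask how well any estimator can do. Let $S_n=n^{-1/2}\nabla\log f_n(D_1,\dots,D_n;\theta_0)$.

\begin{theorem}\label{th:LAN}
Let Assumptions \ref{ass:smooth} and \ref{ass:ident} hold. There is a positive definite matrix $\II$ such that
\[
\Var(S_n)\to\II,\qquad S_n\dto N(0,\II),\qquad \E\big|n^{-1/2}\nabla l_F(\theta_0)-S_n\big|^2\to0.
\]
Moreover,
\begin{equation}\label{eq:LAN}
l_F(\theta_0+u/\sqrt n)-l_F(\theta_0)=u'S_n-\tfrac12u'\II u+o_\PP(1),
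\end{equation}
where the remainder and its first two derivatives in $u$ tend to zero in probability, uniformly on bounded sets. The same expansion holds for $\log f_n(D_1,\dots,D_n;\theta)$.
\end{theorem}

The model is thus locally asymptotically normal. By the convolution theorem of H\'ajek (1970), the limit law of any regular estimator is the convolution of $N(0,\II^{-1})$ with a probability measure. The next theorem shows that this bound is attained.

\begin{theorem}\label{th:eff}
Let Assumptions \ref{ass:smooth} and \ref{ass:ident} hold.
\begin{enumerate}
\item[(i)] The matrices \eqref{eq:HV} of the block criterion satisfy $\HH\to\II$ and $\VV\to\II$ as $m\to\infty$.
\item[(ii)] Let $l_n=l_F$, or let $l_n=l_B$ with any block lengths $m=m_n\le n$ such that $m_n\to\infty$. Then
\[
\sqrt n(\hat\theta-\theta_0)=\II^{-1}S_n+o_\PP(1)\dto N(0,\II^{-1}).
\]
\end{enumerate}
\end{theorem}

The estimators in (ii) are regular by Le Cam's third lemma, and hence efficient. They can also be compared directly with other composite likelihood estimators.

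\begin{corollary}\label{cor}
Let Assumptions \ref{ass:smooth} and \ref{ass:ident} hold. Let $l_n$ be any finite sum of marginal log-likelihoods of functions of $X_0,\dots,X_n$, such as the criterion of BLSV. If the limits \eqref{eq:HV} exist and $\HH$ is invertible, then $\HH^{-1}\VV\HH^{-1}\ge\II^{-1}$.
\end{corollary}

\subsection{Feasible inference}

Put $\hat\HH=-n^{-1}\nabla^2l_n(\hat\theta)$. In the setting of Theorem \ref{th:CLT}, $\nabla l_n(\theta)$ is a sum over $t$ for $l_P$ and over $j$ for $l_B$. Drop the last summand, group the others into consecutive batches of $L_n$ summands, and discard any incomplete batch. With $\Psi_i(\theta)$ denoting the batch sums, put $\hat\VV=n^{-1}\sum_i\Psi_i(\hat\theta)\Psi_i(\hat\theta)'$.

\begin{proposition}\label{prop:feasible}
In the setting of Theorem \ref{th:CLT}, $\hat\HH\pto\HH$, and $\hat\VV\pto\VV$ whenever $L_n\to\infty$ and $L_n/n\to0$. In the setting of Theorem \ref{th:eff}(ii), $\hat\HH\pto\II$ and $2\{l_n(\hat\theta)-l_n(\theta_0)\}\dto\chi^2_p$.
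\end{proposition}

In particular, the usual Wald interval for $H$ in the Gamma trawl has the correct asymptotic coverage at every $H>0$, including the boundary $H=1$ between short and long memory.

\section{Conclusion}\label{sec:concl}

Likelihoods of increments give root-$n$ Gaussian inference for IVT processes however slowly the autocorrelations decay, and blocks of diverging length give full efficiency. Our results concern these estimators and the exact maximum likelihood estimator. We do not address the conjectured stable limit of the original BLSV estimator. Nor does our proof give a rate in Theorem \ref{th:eff}(i). Such a rate would help in choosing the block length, since the cost of evaluating $f_m$ grows quickly with $m$.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Barndorff-Nielsen, O. E., Lunde, A., Shephard, N. and Veraart, A. E. D. (2014). Integer-valued trawl processes: a class of stationary infinitely divisible processes. \emph{Scand. J. Statist.} 41, 693--724.
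\item Bennedsen, M., Lunde, A., Shephard, N. and Veraart, A. E. D. (2023). Inference and forecasting for continuous-time integer-valued trawl processes. \emph{J. Econometrics} 236, 105476. arXiv:2107.03674.
\item Bickel, P. J. and Ritov, Y. (1996). Inference in hidden Markov models I: local asymptotic normality in the stationary case. \emph{Bernoulli} 2, 199--228.
\item Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. \emph{Comm. Math. Phys.} 121, 501--505.
\item Curriero, F. C. and Lele, S. (1999). A composite likelihood approach to semivariogram estimation. \emph{J. Agric. Biol. Environ. Stat.} 4, 9--28.
\item Doukhan, P., Jakubowski, A., Lopes, S. R. C. and Surgailis, D. (2019). Discrete-time trawl processes. \emph{Stochastic Process. Appl.} 129, 1326--1348.
\item Doukhan, P., Roueff, F. and Rynkiewicz, J. (2020). Spectral estimation for non-linear long range dependent discrete time trawl processes. arXiv:2001.02579.
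\item Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\item H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.
\item Madiman, M. and Barron, A. (2007). Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53, 2317--2329.
\item Norlyk, A. (2026). Gaussian quasi-maximum likelihood when the mean and the autocovariances share parameters. arXiv:2612.35247.
\item Petersen, K., Quas, A. and Shin, S. (2003). Measures of maximal relative entropy. \emph{Ergodic Theory Dynam. Systems} 23, 207--223.
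\item Roueff, F., Samorodnitsky, G. and Soulier, P. (2012). Function-indexed empirical processes based on an infinite source Poisson transmission stream. \emph{Bernoulli} 18, 783--802.
\item Ryd\'en, T. (1994). Consistent and asymptotically normal parameter estimates for hidden Markov models. \emph{Ann. Statist.} 22, 1884--1895.
\item Sauri, O. and Veraart, A. E. D. (2022). Nonparametric estimation of trawl processes: theory and applications. arXiv:2209.05894.
\item Shephard, N. and Yang, J. J. (2016). Likelihood inference for exponential-trawl processes. In \emph{The Fascination of Probability, Statistics and their Applications}. Springer. arXiv:1501.00925.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\appendix
\section{Mathematical proofs}

Except in the proof of Proposition \ref{prop:ex}, Assumptions \ref{ass:smooth} and \ref{ass:ident} are in force. Only types of positive intensity are considered. The constants $c,C>0$ may change from line to line, but they do not depend on $n$, $m$ or $\theta$. We write $\|\cdot\|_k$ for the norm of $L^k(\PP)$ and fix $q=8p$.

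\subsection{Preliminary bounds}

Let $N^{[m]}$ be the configuration of particles that are alive at some time in $\{0,\dots,m\}$. It is finite, so it takes countably many values. An \emph{$m$-statistic} is a function of $N^{[m]}$, or a time shift of such a function. Define the independent centred vectors
\[
\xi_*=\sum_z\sum_{-\ell<s\le0}\nabla\log\mu_{\theta_0}(z)\,\{N_{s,z}-\mu_{\theta_0}(z)\},\qquad
\xi_s=\sum_z\nabla\log\mu_{\theta_0}(z)\,\{N_{s,z}-\mu_{\theta_0}(z)\},\quad s\ge1.
\]

\begin{lemma}\label{lem:smooth}
Let $T$ be a function of $N^{[m]}$ with PMF $f_T$. The following hold, with constants that do not depend on $T$.
\begin{enumerate}
\item[(i)] The support of $f_T$ does not depend on $\theta\in O$, and $f_T$ is $C^3$ in $\theta$. For $1\le|\beta|\le3$ and $k\ge1$,
\[
\E_\theta|\partial^\beta\log f_T(T;\theta)|^k\le C_k\,m^{k|\beta|/2}.
\]
The score at $\theta_0$ is $\E[\xi_*+\xi_1+\dots+\xi_m\mid T]$, and its variance is $-\E[\nabla^2\log f_T(T;\theta_0)]$.
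\item[(ii)] Let $Z(v)=f_T(T;\theta_0+v/\sqrt m)/f_T(T;\theta_0)$, and suppose that $\theta_0+v/\sqrt m\in O$ for $|v|\le R$. Then the H\"older norm $\mathcal M=\|Z^{1/q}\|_{C^{2,1/2}(|v|\le R)}$ satisfies $\E\mathcal M^q\le C_R$. Further, the law of $T$ is differentiable in quadratic mean at $\theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The PMF of $N^{[m]}$ is $\pi_\theta(\omega)=\prod e^{-\mu_\theta(z)}\mu_\theta(z)^{\omega_{s,z}}/\omega_{s,z}!$, where the product runs over all $z$ and $-\ell<s\le m$. For fixed $m$, this function and its derivatives up to order three are dominated by a multiple of
\[
\Big(1+\sum\omega_{s,z}M(z)\Big)^3\prod\bar\mu(z)^{\omega_{s,z}}/\omega_{s,z}!,
\]
which is summable in $\omega$ by Assumption \ref{ass:smooth}. We may therefore differentiate term by term, and
\[
\partial^\beta f_T/f_T=\E_\theta[\partial^\beta\pi_\theta/\pi_\theta\mid T].
\]
This gives the statements about the score.

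Each $\partial^\beta\log\pi_\theta$ is a sum of $m+1$ independent terms, one for the particles alive at $0$ and one for each birth time $1,\dots,m$. Each term is a compound Poisson variable plus a constant, and each of its cumulants is bounded uniformly in $\theta$. For $|\beta|=1$ the terms are centred, so the sum has $L^k(\PP_\theta)$ norm $O(\sqrt m)$ by Rosenthal's inequality. For $|\beta|=2,3$ the norm is $O(m)$. By H\"older's inequality, $\partial^\beta\pi_\theta/\pi_\theta$ has norm $O(m^{|\beta|/2})$. The same bound passes to $\partial^\beta f_T/f_T$ by Jensen's inequality, and then to $\partial^\beta\log f_T$. This proves (i).

For $|\beta|\le3$ we have $\partial_v^\beta Z^{1/q}=Z^{1/q}P_\beta$, where $P_\beta$ is a fixed polynomial in the $v$-derivatives of $\log Z$. With $\theta=\theta_0+v/\sqrt m$, part (i) gives $\E|\partial_v^\beta Z^{1/q}|^q=\E_\theta|P_\beta|^q\le C$. Integrating over the ball and using the Sobolev embedding $W^{3,q}\subset C^{2,1/2}$ bounds $\E\mathcal M^q$. Finally, the second derivatives of $Z^{1/2}$ are bounded by $C\mathcal M^{q/2}\in L^2$, which implies differentiability in quadratic mean.
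\end{proof}

For $B\subset\Z$, call a random variable \emph{$B$-local} if it is a function of those $N_{s,z}$ for which $s\in B$ or $s+\ell\in B$. By \eqref{eq:particles}, functions of $(D_t)_{t\in B}$ are $B$-local. Finner's (1992) inequality states that
\begin{equation}\label{eq:finner}
\E\prod_jF_j\le\prod_j(\E F_j^r)^{1/r}
\end{equation}
for finitely many non-negative functions $F_j$ of independent variables, provided that each variable enters at most $r$ of the functions. The variance bound below is also known for such families (Madiman and Barron, 2007).

\begin{lemma}\label{lem:read}
Let $F_j$ be $B_j$-local for $j=1,\dots,J$, and suppose that no integer lies in more than $r/2$ of the sets $B_j$. Then \eqref{eq:finner} holds if the $F_j$ are non-negative. If they are centred and square integrable, then
\begin{equation}\label{eq:var}
\E\Big|\sum_jF_j\Big|^2\le r\sum_j\E|F_j|^2.
\end{equation}
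Both statements hold under every $\PP_\theta$.
\end{lemma}

\begin{proof}
A particle has one birth time and one death time, so each $N_{s,z}$ enters at most $r$ of the $F_j$. Grouping the $N_{s,z}$ according to the functions they enter leaves finitely many independent variables, and \eqref{eq:finner} follows. For bounded, centred, scalar $F_j$, apply \eqref{eq:finner} to $e^{xF_j}$ and compare the terms of order $x^2$ as $x\to0$. This gives \eqref{eq:var}, which extends to the general case by truncation and by summing over coordinates.
\end{proof}

We use the following \emph{approximation principle} twice. Let $Y_n$ and $Y_n^k$ be centred random vectors with $\lim_k\limsup_n\|Y_n-Y_n^k\|_2=0$. Suppose that, for each $k$, $\Var(Y_n^k)\to\Sigma_k$ and $Y_n^k\dto N(0,\Sigma_k)$. Then $\Sigma_k$ has a limit $\Sigma$, $\Var(Y_n)\to\Sigma$, and $Y_n\dto N(0,\Sigma)$. Indeed, for a unit vector $x$, the upper and lower limits of $\|x'Y_n\|_2$ both differ from $(x'\Sigma_kx)^{1/2}$ by $o(1)$ as $k\to\infty$. Polarization gives the first two claims, and characteristic functions give the third.

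\begin{lemma}\label{lem:clt}
Let $F$ be a centred, square integrable, $\{1,\dots,m\}$-local vector, and let $F_j$ be its shift by $jh$ for a fixed integer $h\ge1$. Then the variance of $J^{-1/2}\sum_{j<J}F_j$ has a limit $\Sigma$, and this sum converges in law to $N(0,\Sigma)$.
\end{lemma}

\begin{proof}
Let $F^k$ be the conditional expectation of $F$ given all particles with $\ell\le k$. It is again $\{1,\dots,m\}$-local, and it depends only on particles born in $[1-k,m]$. Its shifts therefore obey the central limit theorem for stationary finitely dependent sequences, with convergence of variances. By \eqref{eq:var}, the normalized sum of the shifts of $F-F^k$ has norm at most $\sqrt{2m}\,\|F-F^k\|_2$. This tends to zero by martingale convergence, so the approximation principle applies.
\end{proof}

\subsection{Behaviour of the maximizer}

From now on $K$ is admissible, $m\ge m_0$ and $n$ is large. Each of the three criteria has the form $l_n(\theta)=\sum_{j=1}^J\log f_{T_j}(T_j;\theta)$, where the $T_j$ are $\bar m$-statistics and $c\le J\bar m/n\le C$. We take $\bar m=K$ for $l_P$, $\bar m=2m$ for $l_B$, and $\bar m=n$ for $l_F$. Inequalities \eqref{eq:finner} and \eqref{eq:var} hold for functions $F_j(T_j)$, with $r=K(K+1)$ for $l_P$ and $r=2$ otherwise. For $l_F$ this is trivial, since $J=1$. Put
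\[
Z_j(\theta)=\frac{f_{T_j}(T_j;\theta)}{f_{T_j}(T_j;\theta_0)},\qquad s_j(\theta)=\nabla\log Z_j(\theta),\qquad
\HH_n=\frac1n\sum_j\Var(s_j(\theta_0))=-\frac1n\E[\nabla^2l_n(\theta_0)].
\]

\begin{lemma}\label{lem:sep}
On a fixed neighbourhood of $\Theta$, $\prod_j\E Z_j(\theta)^{1/2}\le\exp(-cn|\theta-\theta_0|^2)$. The eigenvalues of $\HH_n$ are at least $8c$.
\end{lemma}

\begin{proof}
Consider two compound Poisson laws on $\Z^k$ whose L\'evy measures $\Pi_0,\Pi_1$ have mass at most $C_0$. Let $\psi_0,\psi_1$ be their characteristic exponents and $\tau$ their total variation distance. Then $|e^{\psi_1-\psi_0}-1|\le2e^{2C_0}\tau$. Suppose that this bound is at most $1/2$. Since $\psi_1-\psi_0$ is continuous and vanishes at zero, it is the principal logarithm of $e^{\psi_1-\psi_0}$, and so $|\psi_1-\psi_0|\le4e^{2C_0}\tau$. Taking Fourier coefficients yields
\begin{equation}\label{eq:levy}
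\sup_{x\ne0}|\Pi_1(x)-\Pi_0(x)|\le C\tau,
\end{equation}
where $C$ depends only on $C_0$. If the bound exceeds $1/2$, then \eqref{eq:levy} is trivial.

The L\'evy measure of $X_k-X_0$ is given by \eqref{eq:K}. By \eqref{eq:ident} and \eqref{eq:levy}, there is a $k\le K$ for which the laws of this variable under $\theta$ and $\theta_0$ are at distance $\tau\ge c|\theta-\theta_0|$. Each of the $n-K+1$ corresponding factors $\E Z_j^{1/2}$ is at most $(1-\tau^2)^{1/2}$, and the other factors are at most one. This settles $l_P$.

Let $e_t$ denote the unit vectors. For $\ell<m_0$, the L\'evy measure of $(D_1,\dots,D_{m_0})$ gives mass $\mu_\theta(\ell,y)$ to the point $y(e_1-e_{1+\ell})$. Hence there is a set of values of this vector whose probability under $\theta$ exceeds that under $\theta_0$ by some $\tau\ge c|\theta-\theta_0|$. Suppose that $T_j$ determines $m'\ge m_0$ consecutive increments. Form $k=\lfloor m'/m_0\rfloor$ disjoint sub-blocks of length $m_0$, and let $G$ count those whose increments fall in this set. By \eqref{eq:finner} with $r=2$ and Hoeffding's lemma, $\E e^{x(G-\E G)}\le e^{kx^2/4}$ for all real $x$, and the same holds under $\theta$. The Cauchy--Schwarz inequality gives
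\[
\E Z_j(\theta)^{1/2}\le(\E e^{\tau G})^{1/2}(\E_\theta e^{-\tau G})^{1/2}\le e^{-k\tau^2/2+k\tau^2/4}\le e^{-m'\tau^2/(8m_0)}.
\]
Multiplying over $j$ settles $l_B$ and $l_F$.

Finally, differentiability in quadratic mean gives $\E Z_j(\theta_0+x)^{1/2}=1-\frac18x'\Var(s_j(\theta_0))x+o(|x|^2)$. Letting $x\to0$ with $n$ fixed proves the last claim.
\end{proof}

\begin{lemma}\label{lem:max}
For each criterion, with $m$ allowed to depend on $n$, we have $\sqrt n|\hat\theta-\theta_0|=O_\PP(\sqrt{\log(2J)})$. If in addition $J\to\infty$ and $\HH_n\to\HH$, then, on the segment joining $\theta_0$ and $\hat\theta$,
\begin{equation}\label{eq:hess}
\sup_{\theta\in[\theta_0,\hat\theta]}\big|n^{-1}\nabla^2l_n(\theta)+\HH\big|\pto0.
\end{equation}
\end{lemma}

\begin{proof}
Write $\theta=\theta_0+u/\sqrt n$ and $\Lambda(u)=\prod_jZ_j(\theta)$. Since $\E Z_j=1$, inequality \eqref{eq:finner} and Lemmas \ref{lem:sep} and \ref{lem:smooth}(i) give
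\[
\E\Lambda^{1/(2r)}\le e^{-c|u|^2},\qquad \E\Lambda^{1/r}\le1,\qquad
\E\big[\Lambda^{1/r}|s_j(\theta)|^{2q}\big]\le\big(\E_\theta|s_j(\theta)|^{2qr}\big)^{1/r}\le C\bar m^q.
\]
As $\nabla_u\log\Lambda=n^{-1/2}\sum_js_j(\theta)$, it follows that
\[
\E\big[\Lambda^{1/r}|\nabla_u\log\Lambda|^{2q}\big]\le Cn^{-q}J^{2q}\bar m^q\le CJ^q.
\]
Put $\phi=\Lambda^{3/(4rq)}$. Writing $\phi^q=\Lambda^{1/(4r)}\Lambda^{1/(2r)}$ and using the Cauchy--Schwarz inequality, we obtain
\[
\E\big[\phi(u)^q+|\nabla\phi(u)|^q\big]\le CJ^{q/2}e^{-c|u|^2}.
\]
On a unit cube, $\sup\phi^q\le C\int(\phi^q+|\nabla\phi|^q)$, because $q>p$. Cover the set $\{u:|u|\ge R,\ \theta\in\Theta\}$ by the unit lattice cubes that meet it. For large $n$, they correspond to parameters in the neighbourhood of Lemma \ref{lem:sep}. At the maximizer $\phi\ge\phi(0)=1$, so Markov's inequality yields
\[
\PP(\sqrt n|\hat\theta-\theta_0|\ge R)\le CJ^{q/2}e^{-cR^2}.
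\]
This proves the first claim.

For the second, use the variable $v=\sqrt{\bar m}(\theta-\theta_0)$. By the first claim, the maximizer lies in the ball $|v|\le J^{-1/4}$ with probability tending to one. Let $\mathcal M_j\ge1$ be the norm of $Z_j^{1/q}$ from Lemma \ref{lem:smooth}(ii), taken on a small fixed ball. Then $\max_j\mathcal M_j=O_\PP(J^{1/q})=o_\PP(J^{1/4})$. Hence, with probability tending to one, every $Z_j^{1/q}$ is at least $1/2$ on $|v|\le J^{-1/4}$. On that event and for such $v$, the chain rule gives
\begin{equation}\label{eq:holder}
|\nabla_v^2\log Z_j|\le C\mathcal M_j^2,\qquad
\big|\nabla_v^2\log Z_j-(\nabla_v^2\log Z_j)_{v=0}\big|\le C\mathcal M_j^3|v|^{1/2}.
\end{equation}
Now $n^{-1}\nabla^2l_n=(\bar m/n)\sum_j\nabla_v^2\log Z_j$ and $\bar m/n\le C/J$. This matrix therefore varies by $O_\PP(J^{-1/8})$ on the ball. At $\theta_0$ it has mean $-\HH_n$, and its entries have variance $O(1/J)$ by \eqref{eq:var} and Lemma \ref{lem:smooth}(i). This proves \eqref{eq:hess}.
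\end{proof}

Since $J\le Cn$, the estimator is consistent, so $\nabla l_n(\hat\theta)=0$ with probability tending to one. Suppose that \eqref{eq:hess} holds with $\HH$ invertible, and that $n^{-1/2}\nabla l_n(\theta_0)=O_\PP(1)$. Integrating the Hessian along the segment then gives
\begin{equation}\label{eq:lin}
\sqrt n(\hat\theta-\theta_0)=\HH^{-1}n^{-1/2}\nabla l_n(\theta_0)+o_\PP(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:CLT}]
By stationarity, $\HH_n$ converges to a limit $\HH$, which is positive definite by Lemma \ref{lem:sep}. Apart from the last block of $l_B$, whose contribution is bounded in $L^2$, the score $\nabla l_n(\theta_0)$ is a sum of shifts of one centred local vector. By Lemma \ref{lem:clt}, $\VV$ exists and $n^{-1/2}\nabla l_n(\theta_0)\dto N(0,\VV)$. Lemma \ref{lem:max} and \eqref{eq:lin} give the limit law. For blocks, applying \eqref{eq:var} to the variables $x's_j(\theta_0)$ gives $\VV\le2\HH$. Positive definiteness of $\VV$ follows from Corollary \ref{cor}, whose proof below does not use the present theorem.
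\end{proof}

\subsection{The information in a long block}

Call a time \emph{empty} for a configuration if no particle is alive at that time. When the jumps have both signs, empty times cannot be read off from the data. The next lemma provides a substitute.

\begin{lemma}\label{lem:empty}
For each $\epsilon>0$ there is a $k$ such that the following holds for all $m>2k$. Draw two configurations independently from the conditional law of the particles given $X_0,\dots,X_m$. With probability at least $1-\epsilon$, they have a common empty time in $[0,k]$ and another in $[m-k,m]$.
\end{lemma}

\begin{proof}
First condition on the whole path $X=(X_t)_{t\in\Z}$. Let $\PP^x$ be a regular conditional law of the configuration given $X=x$, and put $\QQ(d\omega,d\omega')=\PP^{X(\omega')}(d\omega)\PP(d\omega')$. This law is shift invariant, both its marginals are $\PP$, and $X(\omega)=X(\omega')$ almost surely. Let $\mathcal E$ be the set of common empty times. Steps 1--3 show that $\mathcal E\ne\emptyset$ almost surely.

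A given time is empty with positive probability, so by ergodicity $\omega$ almost surely has an empty time $t$. If all sizes have the same sign, then $X_t=0$ forces $t\in\mathcal E$, and we can go to Step 4. Suppose therefore that both signs occur. The finite sums of possible sizes then form a subgroup $\mathbb G$ of $\Z$. Let $\ell_0$ be the greatest common divisor of the possible lifetimes.

\emph{Step 1: balance.} A particle is born and dies in the same residue class modulo $\ell_0$. Let $X_s^{(i)}$ be the total size of the particles of class $i$ that are alive at $s$. Its increment at $s$ is $D_s$ if $s\equiv i$, and zero otherwise. Hence $X_s^{(i)}(\omega)-X_s^{(i)}(\omega')$ does not depend on $s$. By the ergodic theorem for the shift by $\ell_0$, both terms have the same time average along multiples of $\ell_0$, so the difference is zero. It follows that, when $t$ is empty for $\omega$, the finite configuration $\zeta$ of particles of $\omega'$ alive at $t$ has total size zero in each class. We call such a $\zeta$ balanced.

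\emph{Step 2: replacement.} For each balanced $\zeta$ alive at $t$, we construct a finite configuration $\zeta^*$ that generates the same path and has no particle alive at $t$. A particle contributes $y(e_s-e_{s+\ell})$ to the sequence of increments. Using several particles, we can generate $y(e_s-e_{s'})$ for any $y\in\mathbb G$ whenever $|s-s'|$ is a possible lifetime.

Any two times $s,s'\le t$ in the same class are joined by a walk whose step lengths are possible lifetimes. If the leftward steps are taken first, the walk stays in $(-\infty,t]$. Thus $y(e_s-e_{s'})$ can be generated by particles that die no later than $t$. The births of $\zeta$ contribute a finitely supported $\mathbb G$-valued sequence on $(-\infty,t]$ with sum zero in each class, and such a sequence is a sum of terms of this form. In the same way, the contribution of the deaths of $\zeta$ can be generated by particles born after $t$. Together these particles form $\zeta^*$.

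\emph{Step 3: existence.} Let $\mathcal F$ be the event that $\mathcal E$ is finite and non-empty. By shift invariance, $\QQ(\mathcal F)=0$. Thus the function
\[
h(\omega')=\PP^{X(\omega')}\{\omega:(\omega,\omega')\in\mathcal F\}
\]
vanishes $\PP$-almost surely. Fix $t$ and a balanced $\zeta$, and put $\Phi(\omega')=\omega'-\zeta+\zeta^*$ on $\{\omega'\ge\zeta\}$. This map alters finitely many independent Poisson coordinates with positive means, so preimages of null sets are null. It also preserves $X$. Therefore
\[
\QQ\{\omega'\ge\zeta,\ (\omega,\Phi(\omega'))\in\mathcal F\}=\int_{\omega'\ge\zeta}h(\Phi(\omega'))\,\PP(d\omega')=0.
\]
Now suppose that $\mathcal E=\emptyset$, and take $t$ and $\zeta$ as in Step 1. The replacement makes $t$ a common empty time and affects only finitely many other times, so $(\omega,\Phi(\omega'))\in\mathcal F$. There are countably many pairs $(t,\zeta)$, and hence $\QQ(\mathcal E=\emptyset)=0$.

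\emph{Step 4: finite windows.} Choose $k_0$ with $\QQ(\mathcal E\cap[-k_0,k_0]\ne\emptyset)>1-\epsilon/2$. Let $\mathcal R$ be the set of empty times of one configuration in $[-k_0,k_0]$. For two copies that are conditionally independent given $X_I=(X_t)_{t\in I}$, the probability of a common empty time in $[-k_0,k_0]$ is the finite sum
\[
\sum_{A\cap A'\ne\emptyset}\E\big[\PP(\mathcal R=A\mid X_I)\,\PP(\mathcal R=A'\mid X_I)\big].
\]
As $k_1\to\infty$, martingale convergence shows that $\PP(\mathcal R=A\mid X_I)\to\PP(\mathcal R=A\mid X)$ in $L^2$ for $I=[-k_1,k_1]$. Enlarging $I$ can only reduce the $L^2$ distance. Hence, for some $k_1\ge k_0$, the sum exceeds $1-\epsilon/2$ for all $I\supset[-k_1,k_1]$. Apply this with the origin shifted to $k_1$ and to $m-k_1$, and take $k=2k_1$.
\end{proof}

Put $W_m=m^{-1/2}\sum_{s=1}^m\xi_s$, so that $\|W_m\|_4\le C$. Let $Y_m$ be the path on $\Z$ generated by the particles born in $\{1,\dots,m\}$, and put $U_m=\E[W_m\mid Y_m]$. Then $U_m$ is $\{1,\dots,m\}$-local. Since $\xi_*$ is independent of $Y_m$, the score of $Y_m$ is $\sqrt m\,U_m$.

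\begin{lemma}\label{lem:key}
Let $F_m=\E[W_m\mid X_0,\dots,X_m]$. Then $\|U_m-F_m\|_2\to0$ and $\|F_m-S_m\|_2\to0$.
\end{lemma}

\begin{proof}
We treat one coordinate at a time. Let $\mathcal G$ be the $\sigma$-field generated by $X_0,\dots,X_m$ and the particles alive at $0$ or at $m$. Let $\mathcal G'$ be generated by $Y_m$ and the particles alive at $0$. Then $\sigma(X_0,\dots,X_m)\subset\mathcal G'\subset\mathcal G$, and $U_m=\E[W_m\mid\mathcal G']$ by independence. So $\|U_m-F_m\|_2\le\|G\|_2$, where $G=\E[W_m\mid\mathcal G]-F_m$.

Let $\omega,\omega'$ be two copies of $N^{[m]}$ that are conditionally independent given $X_0,\dots,X_m$. On pairs with the same data $x$, their joint PMF is $\pi_{\theta_0}(\omega)\pi_{\theta_0}(\omega')/f_m^X(x;\theta_0)$. Since $G$ has conditional mean zero given the data,
\begin{equation}\label{eq:replica}
\E G^2=\E[GW_m]=\E\big[G(\omega)\{W_m(\omega)-W_m(\omega')\}\big].
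\end{equation}
Fix $\epsilon$, and let $k$ and $\mathcal A$ be the integer and the event from Lemma \ref{lem:empty}. On $\mathcal A$, let $t_1\le k$ and $t_2\ge m-k$ be the first and last common empty times in $[0,m]$. Exchange between $\omega$ and $\omega'$ all particles born in $(t_1,t_2]$. These particles have died by $t_2$, and no others are alive during $[t_1,t_2]$. At each time, therefore, the two sets of living particles are either kept or interchanged.

It follows that the exchange preserves the data and the common empty times. It also preserves $\pi_{\theta_0}(\omega)\pi_{\theta_0}(\omega')$, so it is a measure-preserving involution of $\mathcal A$. It does not move particles alive at $0$ or $m$, so it preserves $G(\omega)$. On the other hand, it reverses the sign of $\sum_{t_1<s\le t_2}\{\xi_s(\omega)-\xi_s(\omega')\}$. On $\mathcal A$, this sum thus contributes nothing to \eqref{eq:replica}. The remaining indices satisfy $s\le k$ or $s>m-k$. Bounding their contribution and that of $\mathcal A^c$ by H\"older's inequality, we get
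\[
\|G\|_2\le4k\,m^{-1/2}\|\xi_1\|_2+2\epsilon^{1/4}\|W_m\|_4.
\]
Letting $m\to\infty$ and then $\epsilon\to0$ proves the first claim.

For the second claim, we recover the level from the increments. Let $\tilde X_0$ be an integer nearest to $\E X_0-m^{-1}\sum_{t=1}^m(X_t-X_0)$, and put $\tilde X_t=\tilde X_0+X_t-X_0$. These are functions of $D_1,\dots,D_m$, and $\PP(\tilde X_0\ne X_0)\to0$ by the ergodic theorem. Regard $F_m$ as a function of the data, set it to zero off their support and where its modulus exceeds $R$, and evaluate it at $\tilde X$. The result is a function of the increments whose $L^2$ distance from $F_m$ is at most
\[
\|W_m\|_4^2/R+2R\,\PP(\tilde X_0\ne X_0)^{1/2}.
\]
The best approximation of $F_m$ by such a function is $\E[W_m\mid D_1,\dots,D_m]$, which is within $\|\xi_*\|_2/\sqrt m$ of $S_m$ by Lemma \ref{lem:smooth}(i). Now let $m\to\infty$ and then $R\to\infty$.
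\end{proof}

\subsection{Local asymptotic normality and efficiency}

\begin{proof}[Proof of Theorem \ref{th:LAN}]
By Lemma \ref{lem:smooth}(i), $n^{-1/2}\nabla l_F(\theta_0)$ is within $Cn^{-1/2}$ of $F_n$ in $L^2$. The statement about the full score thus follows from Lemma \ref{lem:key}. That lemma also shows that $\epsilon_m=\sup_{m'\ge m}\|U_{m'}-S_{m'}\|_2\to0$.

\emph{Step 1: the score.} Take the blocks $B_1,\dots,B_J$ of $l_B$. Let $Y^{(j)},U^{(j)},S^{(j)}$ be the shifts of $Y_{|B_j|},U_{|B_j|},S_{|B_j|}$ to $B_j$, and put
\[
\bar U=\sum_j\sqrt{|B_j|/n}\;U^{(j)},\qquad \bar S=\sum_j\sqrt{|B_j|/n}\;S^{(j)}=n^{-1/2}\nabla l_B(\theta_0).
\]
Each $U^{(j)}-S^{(j)}$ is centred and $B_j$-local, so \eqref{eq:var} gives $\|\bar U-\bar S\|_2\le\sqrt2\,\epsilon_m$.

Let the \emph{augmented data} consist of the particles alive at $0$ and the paths $Y^{(1)},\dots,Y^{(J)}$. These components are independent and determine $X_0,\dots,X_n$. The conditional mean of $W_n$ given the augmented data is $\bar U$, so $S_n=\E[\bar U+n^{-1/2}\xi_*\mid D_1,\dots,D_n]$. Since $\bar S$ is a function of the increments, we obtain for all $m\le n$
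\begin{equation}\label{eq:add}
\|S_n-\bar S\|_2\le\sqrt2\,\epsilon_m+Cn^{-1/2},\qquad \|S_n-\bar U\|_2\le2\sqrt2\,\epsilon_m+Cn^{-1/2}.
\end{equation}
For fixed $m$, the $U^{(j)}$ are independent, and all but the last are identically distributed. Hence $\bar U\dto N(0,\II_m)$ and $\Var(\bar U)\to\II_m$, where $\II_m=\Var(U_m)$. By the approximation principle, $\II_m$ has a limit $\II$, $\Var(S_n)\to\II$, and $S_n\dto N(0,\II)$. Lemma \ref{lem:sep}, applied to $l_B$ with $m=n$, shows that $\II$ is positive definite.

\emph{Step 2: the expansion at a fixed $u$.} Put $Q_n=u'S_n-\frac12u'\II u$. Let $Z$ be the likelihood ratio of $\theta_0+u/\sqrt n$ to $\theta_0$, based either on $X_0,\dots,X_n$ or on $D_1,\dots,D_n$. Let $Z^+$ be the ratio based on the augmented data, with $m$ fixed.

For $k$ iid observations from a family that is differentiable in quadratic mean, the log-likelihood ratio at $\theta_0+x_k/\sqrt k$, where $x_k\to x$, equals $x'$ times the normalized score, minus half the variance of that term, plus $o_\PP(1)$ (van der Vaart, 1998, Theorem 7.2). By Lemma \ref{lem:smooth}(ii), this applies to $Y^{(1)},\dots,Y^{(J-1)}$. The factors of $Z^+$ from the initial particles and from the last block tend to one in probability, by continuity. Thus
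\[
\log Z^+=u'\bar U-\tfrac12u'\II_mu+o_\PP(1).
\]
In particular, $Z^+$ converges in law to a lognormal variable $Z^+_\infty$ with mean one and second moment $e^{u'\II_mu}$. For $R>0$, it follows that
\[
\E(Z^+-R)_+=1-\E(Z^+\wedge R)\to\E(Z^+_\infty-R)_+\le e^{u'\II_mu}/R.
\]
Now $Z$ is the conditional mean of $Z^+$ given the relevant data, and $Q_n$ is a function of those data. Also, $x\mapsto e^x\wedge R$ is $R$-Lipschitz with values in $[0,R]$. Hence
\[
\E|Z-e^{Q_n}\wedge R|\le\E|Z^+-e^{Q_n}\wedge R|\le\E(Z^+-R)_++R\,\E\big[|\log Z^+-Q_n|\wedge1\big].
\]
By \eqref{eq:add}, the upper limit of the last term as $n\to\infty$ is at most $R\{2\sqrt2|u|\epsilon_m+|u'(\II_m-\II)u|\}$. Letting $m\to\infty$ gives
\[
\limsup_n\E|Z-e^{Q_n}\wedge R|\le e^{u'\II u}/R.
\]
Since $R$ is arbitrary and $Q_n=O_\PP(1)$, we conclude that $\log Z-Q_n\pto0$.

\emph{Step 3: uniformity.} On any ball, the function $u\mapsto Z^{1/q}-e^{Q_n/q}$ is bounded in probability in $C^{2,1/2}$ by Lemma \ref{lem:smooth}(ii). It is therefore tight in $C^2$, by the Arzel\`a--Ascoli theorem. By Step 2, it tends to zero in $C^2$ in probability. As $Q_n$ is bounded in probability in $C^2$, we may take logarithms, which gives \eqref{eq:LAN} in the stated sense.
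\end{proof}

\begin{proof}[Proof of Theorem \ref{th:eff}]
For fixed $m$ we have $\HH=\Var(S_m)$, which tends to $\II$ as $m\to\infty$. Further, $\VV=\lim_n\Var(\bar S)$. By \eqref{eq:add}, $|(x'\VV x)^{1/2}-(x'\II x)^{1/2}|\le\sqrt2\,\epsilon_m$ for every unit vector $x$. This proves (i).

In (ii), Theorem \ref{th:LAN} and \eqref{eq:add} give $n^{-1/2}\nabla l_n(\theta_0)=S_n+o_\PP(1)$. In view of \eqref{eq:lin}, it remains to prove \eqref{eq:hess} with $\HH=\II$. By passing to subsequences, we may assume that either $J\to\infty$ or $J$ is constant.

In the first case $\HH_n=\sum_j(|B_j|/n)\Var(S_{|B_j|})\to\II$, and Lemma \ref{lem:max} applies. In the second case, Lemma \ref{lem:max} gives $\sqrt n(\hat\theta-\theta_0)=O_\PP(1)$. Apply the expansion \eqref{eq:LAN}, differentiated twice, to $l_F$ or to each of the $J$ blocks, using the local parameter $u\sqrt{|B_j|/n}$ for block $j$. It shows that $n^{-1}\nabla^2l_n(\theta_0+u/\sqrt n)\pto-\II$ uniformly for bounded $u$, and \eqref{eq:hess} follows.
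\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each marginal score is a conditional mean of $\nabla l_F(\theta_0)$, so its covariance with $\nabla l_F(\theta_0)$ equals its own variance. By Lemma \ref{lem:smooth}(i) and Theorem \ref{th:LAN}, the covariance matrix of $n^{-1/2}(\nabla l_n(\theta_0),\nabla l_F(\theta_0))$ tends to $\left(\begin{smallmatrix}\VV&\HH\\ \HH&\II\end{smallmatrix}\right)$. This limit is positive semi-definite, so $\VV\ge\HH\II^{-1}\HH$.
\end{proof}

\subsection{Feasible inference and the examples}

\begin{proof}[Proof of Proposition \ref{prop:feasible}]
The claims about $\hat\HH$ follow from \eqref{eq:hess}. In the setting of Theorem \ref{th:eff}(ii), a Taylor expansion about $\hat\theta$ gives $2\{l_n(\hat\theta)-l_n(\theta_0)\}=S_n'\II^{-1}S_n+o_\PP(1)\dto\chi_p^2$.

For $\hat\VV$, let $h=1$ for $l_P$ and $h=m$ for $l_B$. The number of batches is asymptotic to $n/(hL_n)$, which diverges. The vectors $G_i=(hL_n)^{-1/2}\Psi_i(\theta_0)$ are identically distributed. By Lemma \ref{lem:clt}, they converge in law to $N(0,\VV)$ together with their second moments, so $|G_i|^2$ is uniformly integrable. For large $n$ they are local to sets that cover each integer at most twice. Truncate the entries of $G_iG_i'$ at a fixed level. The truncated average has vanishing variance by \eqref{eq:var}, and the truncation error is uniformly small in $L^1$ when the level is high. Thus $n^{-1}\sum_i\Psi_i(\theta_0)\Psi_i(\theta_0)'\pto\VV$.

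By \eqref{eq:holder} and the Cauchy--Schwarz inequality, with probability tending to one,
\[
n^{-1}\sum_i|\Psi_i(\hat\theta)-\Psi_i(\theta_0)|^2\le CL_n|\hat\theta-\theta_0|^2\,n^{-1}\sum_j\mathcal M_j^4=O_\PP(L_n/n).
\]
We may therefore replace $\theta_0$ by $\hat\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Choose $O$ with compact closure inside the parameter range. We have
\begin{equation}\label{eq:b}
b(\ell)=\int_0^\Delta\!\!\int_0^\Delta d'\big(-(\ell-1)\Delta-x_1-x_2\big)\,dx_1dx_2.
\end{equation}
Differentiating the formulas in Example \ref{ex:trawl} shows that, uniformly on $O$ and for $|\beta|\le3$,
\[
0<d'(-h)\le Cd_*(h),\qquad |\partial_\theta^\beta d'(-h)|\le Cw(h)^3d'(-h),
\]
with the following choices.
\begin{center}
\begin{tabular}{lll}
Trawl & $d_*(h)$ & $w(h)$\\ \hline
Exponential, Inverse Gaussian & $e^{-c\sqrt h}$ & $1+h$\\
Gamma & $(1+h)^{-2-c}$ & $\log(e+h)$\\
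Logarithmic & $(1+h)^{-2}\{\log(e+h)\}^{-1-c}$ & $1+\log\log(e+h)$
\end{tabular}
\end{center}
Hence the derivatives of $\log b(\ell)$ up to order three are $O(w((\ell+1)\Delta)^9)$. In each case $\int_0^\infty(1+h)d_*(h)w(h)^k\,dh<\infty$ for all $k$. The derivatives of $\log\eta(y)$ are $O(y)$, and $\sup_O\eta(y)$ decays at least geometrically. This verifies Assumption \ref{ass:smooth}.

We turn to identification. For the Negative Binomial seed, $\kappa=2\eta(2)/\eta(1)$ is a smooth function of either family. Also, $a(0)-a(k)=\sum_{j<k}\bar b(j)$. It is therefore enough to show that each of the triples $(\nu b(k))_{k=1}^3$ and $(\nu\bar b(k-1))_{k=1}^3$ is an injective function of $\nu$ and the trawl parameters, with injective derivative.

For the Exponential trawl, both triples are geometric with ratio $e^{-\lambda\Delta}$, which gives the claim. For the logarithmic trawl, put $x=1+\log(1+h)$. Both $\partial_H\log d(-h)=-\log x$ and $\partial_H\log d'(-h)=-\log x+(x+H+1)^{-1}$ are strictly decreasing in $h$. Now $\bar b(0)$ and $\bar b(1)$ integrate $d(-h)$ over successive intervals, and by \eqref{eq:b}, $b(1)$ and $b(3)$ are weighted integrals of $d'(-h)$ over successive intervals. Hence $\bar b(1)/\bar b(0)$ and $b(3)/b(1)$ have strictly negative derivatives in $H$, and the claim follows.

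For the Gamma and Inverse Gaussian trawls, the mixture representations in Section 2.2 of BLSV read
\[
\nu d(-h)=\int_0^\infty e^{-xh}\varphi_\vartheta(x)\,dx,\qquad \varphi_\vartheta(x)=\varphi_*(x)\exp\{\vartheta_1+\vartheta_2x+\vartheta_3\chi(x)\}.
\]
Here $(\varphi_*,\chi)$ equals $(1,\log x)$ and $(x^{-1/2},1/x)$, respectively, and $\vartheta$ is a diffeomorphic reparametrization of $\nu$ and the two trawl parameters. The two triples are
\[
\int_0^\infty e^{-(k-1)\Delta x}(1-e^{-\Delta x})^j\,x^{-1}\varphi_\vartheta(x)\,dx,\qquad k=1,2,3,
\]
with $j=2$ and $j=1$. Since $\chi$ is strictly concave or strictly convex, a non-trivial linear combination of $1$, $x$ and $\chi(x)$ has at most two zeros. The same is then true of a difference $\varphi_\vartheta-\varphi_{\vartheta'}$ with $\vartheta\ne\vartheta'$, and of the derivative of $\varphi_\vartheta$ in a non-zero direction. For such a function there is a non-zero polynomial in $e^{-\Delta x}$, of degree at most two, that has the same sign almost everywhere. Its three integrals therefore cannot all vanish. This proves injectivity of both triples and of their derivatives.
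\end{proof}

\end{document}
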